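\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TCE}{\mathrm{PostTCE}}
\newcommand{\NDE}{\mathrm{PostNDE}}
\newcommand{\NIE}{\mathrm{PostNIE}}

\begin{document}

\title{\bf Sharp Bounds on the Causes of Continuous Effects under Imperfect Rank Correlation and Imperfect Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For several dependent binary causes of a continuous outcome, \citet{luo2024} identified posterior total, natural direct and natural indirect effects when the causes are monotone and the potential outcomes have perfect rank correlation. \citet{zhou2026} obtained sharp bounds without monotonicity when all variables are finite, and left continuous responses open. We replace perfect rank correlation by an arbitrary matrix of lower bounds on Kendall's tau, and monotonicity by arbitrary upper bounds on the proportions of units that violate it. For every choice of these bounds and every outcome event, we determine the exact joint identified set of the posterior effects of all causes. The main step shows that the constraints on Kendall's tau, which are quadratic in the unknown joint law, are equivalent to convex Wasserstein constraints on the posterior rank distributions. We deduce explicit sharp intervals and a necessary and sufficient condition for identifying the posterior counterfactual law, and we estimate the whole set at the root-$n$ rate without density conditions. In an artificial hypertension example, the joint set ranks two causes whose separate sharp intervals overlap.
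\end{abstract}

\section{Introduction}

A patient who never exercised develops heart disease and then hypertension. A trial can show how exercise changes blood pressure on average, but the patient wants to know how much of his own condition is due to inactivity. Such questions concern the causes of effects \citep{dawid2014}. Their answers depend on the joint distribution of potential outcomes, of which an experiment reveals only the margins. Attribution therefore rests on assumptions that link different hypothetical worlds, and it is important to know what survives when these hold only approximately.

For binary outcomes, \citet{pearl1999} and \citet{tian2000} identified and bounded the probabilities of causation, and \citet{lu2023} introduced posterior effects to compare several dependent causes. \citet{luo2024} extended posterior effects to continuous outcomes. Their identification theorem uses two cross-world restrictions besides ignorability. No cause may prevent a later cause in any unit, and every unit must keep exactly the same outcome rank under all configurations of the causes. The second restriction fails as soon as the potential outcomes contain separate noise terms, however small.

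The closest work on relaxing such conditions is that of \citet{zhou2026}. They give sharp bounds on posterior total and mediated effects in finite models with independent errors, either without further restrictions or with restrictions on the support of the response vectors. They list continuous responses as an extension requiring optimization over infinite-dimensional sets of couplings. For one binary cause and a continuous outcome, \citet{kaji2023} bound mean effects in outcome-defined subgroups, and \citet{demuru2026} bound probabilities of causation with a binary mediator; these bounds leave the copula of the potential outcomes unrestricted. \citet{chaoge2026} narrow the bounds on a probability of necessity within a one-parameter copula family, and \citet{masten2020} assume that a given fraction of units is exactly rank invariant. Measuring departures from rank invariance by Kendall's tau goes back at least to \citet{heckman1997}, and \citet{nelsen2001} found the best pointwise bounds on a bivariate copula with given tau. Those pointwise bounds are generally attained by different copulas at different points. They do not give sharp bounds on a posterior mean, and they do not cover the $2^p$ dependent potential outcomes generated by $p$ causes.

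In this paper we solve the identification problem at every level of departure from the two restrictions, with no copula family. Theorem \ref{thm:main} gives the joint identified set of all posterior effects. The theorem of \citet{luo2024} is the special case of no departure, and the bounds under ignorability alone are the opposite extreme. Theorem \ref{thm:rec} gives explicit endpoints, and Theorem \ref{thm:est} treats estimation. We take from \citet{zhou2026} the principle that a complete record allows the mechanisms to be treated separately, and the use of backward induction. The main new ingredient is Lemma \ref{lem:rank}, an inequality for Kendall's tau together with one construction that makes it an equality for all pairs of potential outcomes at once. Complete proofs are in the supplementary material at the end of the paper.

\section{Notation and definitions}

Let $X=(X_1,\ldots,X_p)$ be binary causes in causal order, and let $Y$ be a real outcome. For $u\in\{0,1\}^{s-1}$, let $X_s(u)$ be the potential value of $X_s$ when $X_{1:s-1}$ is set to $u$. For $z\in\{0,1\}^p$, let $Y_z$ be the potential outcome when $X$ is set to $z$. Observed and nested variables are obtained by recursive substitution.

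The evidence $(x,\E)$ is the event $\{X=x,\ Y\in\E\}$, where $\E$ is a Borel set. It is fixed throughout. For each $k$ write $x=(a_k,x_k,d_k)$, and let $D_k(a_k,b)$ be the potential value of $X_{k+1:p}$ when $X_{1:k}$ is set to $(a_k,b)$. Put
\[
M_k(b,b')=E\{Y_{(a_k,b,D_k(a_k,b'))}\mid x,\E\}.
\]
The posterior natural direct, natural indirect and total effects of \citet{luo2024} are
\[
\NDE_k=M_k(1,0)-M_k(0,0),\qquad \NIE_k=M_k(1,1)-M_k(1,0),
\]
and $\TCE_k=\NDE_k+\NIE_k$. Their posterior intervention effect is $\mathrm{PostICE}_z=E(Y_z-Y\mid x,\E)$. Let $\theta$ be the vector of all these effects, over all $k$ and $z$. Its \emph{identified set} is the set of its values over all laws of the potential variables that satisfy the assumptions and generate the observed law. Bounds are \emph{sharp} if they enclose exactly the attainable values.

We need the following observable quantities. Let $F_z(y)=\pr(Y\le y\mid X=z)$, with quantile function $Q_z$, and let
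\begin{gather*}
\pi_s(u)=\pr(X_s=x_s\mid X_{1:s-1}=u),\qquad \pi_s=\pi_s(x_{1:s-1}),\\
\alpha=\pr(Y\in\E\mid X=x),\qquad H^0(v)=\int_0^v \I\{Q_x(t)\in\E\}\,dt .
\end{gather*}
Let $\cH_\alpha$ be the set of nondecreasing, 1-Lipschitz functions $H$ on $[0,1]$ with $H(0)=0$ and $H(1)=\alpha$. It contains $H^0$. We write $\|f\|=\int_0^1|f(v)|\,dv$ and $t_+=\max(t,0)$.

\section{Partial identification of posterior causal estimands and required assumptions}

\subsection{Assumptions required for the bounds}

\begin{assumption}[Sequential ignorability and regularity]\label{a:ign}
(i) The $p+1$ families $X_1$, $\{X_2(u)\}_u,\ldots,\{X_p(u)\}_u$ and $\{Y_z\}_z$ are mutually independent. (ii) For every $z$, $\pr(X=z)>0$ and $F_z$ is continuous with finite mean. Moreover, $0<\alpha<1$.
\end{assumption}

Part (i) is the structural model with independent errors. It implies that $Y_z\sim F_z$ and $\pr\{X_s(u)=x_s\}=\pi_s(u)$. \citet{luo2024} state ignorability one configuration at a time and motivate it by this structural model. We use the structural form because the weaker reading does not identify the effects even under their other assumptions; see Section S6.

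\begin{assumption}[Imperfect monotonicity]\label{a:mon}
For given symmetric nonnegative arrays $\delta_2,\ldots,\delta_p$, and all $s,u,u'$,
\[
\min\big[\pr\{X_s(u)>X_s(u')\},\ \pr\{X_s(u)<X_s(u')\}\big]\le\delta_s(u,u').
\]
\end{assumption}

Thus $\delta_s(u,u')$ bounds the proportion of units that respond against the prevailing direction, and the value $1/2$ imposes nothing. We say that the causes are \emph{monotone} if $\delta_s(u,u')=0$ for all componentwise ordered $u,u'$ and $\pr(X_s=1\mid X_{1:s-1}=u)$ is nondecreasing in $u$. This is equivalent to the monotonicity assumption of \citet{luo2024}.

\begin{assumption}[Imperfect rank correlation]\label{a:rank}
For a given symmetric nonnegative array $\varepsilon$, and all $z,z'$, Kendall's tau satisfies $\tau(Y_z,Y_{z'})\ge 1-4\varepsilon(z,z')$.
\end{assumption}

Equivalently, two independent units are ordered differently under $z$ and $z'$ with probability at most $2\varepsilon(z,z')$. Perfect positive rank gives $\varepsilon\equiv0$, and the value $1/2$ imposes nothing. The arrays in both assumptions are arbitrary and need not satisfy the triangle inequality.

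\subsection{The identified set and bounding equations}

The dependence among the potential outcomes enters $\theta$ through
\begin{equation}\label{eq:H}
H_z(v)=\pr\{F_z(Y_z)\le v,\ Y_x\in\E\}.
\end{equation}
The function $H_z/\alpha$ is the posterior distribution function of the unit's rank under $z$, and $\|H_z-H_{z'}\|/\alpha$ is the 1-Wasserstein distance between two such distributions. Define the convex set
\[
\cK=\big\{(H_z)_z:\ H_z\in\cH_\alpha,\ \ H_x=H^0,\ \ \|H_z-H_{z'}\|\le\varepsilon(z,z')\text{ for all }z,z'\big\}.
\]

\begin{lemma}\label{lem:rank}
Under Assumption \ref{a:ign}, every joint law of $(Y_z)_z$ with margins $F_z$ satisfies
\begin{equation}\label{eq:tau}
\tau(Y_z,Y_{z'})\le 1-4\|H_z-H_{z'}\|\qquad\text{for all }z,z'.
\end{equation}
Conversely, every family in $\cH_\alpha$ with $H_x=H^0$ arises through \eqref{eq:H} from a joint law with these margins for which \eqref{eq:tau} is an equality for all pairs simultaneously. Hence the families attainable under Assumption \ref{a:rank} are exactly the members of $\cK$.
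\end{lemma}

The idea is to count only those discordant pairs in which one unit has $Y_x\in\E$ and the other does not. All other discordances can be removed by sorting within the two groups, which leaves every $H_z$ unchanged. For two rankings, this is a continuous analogue of the classical count of adjacent transpositions between two binary words; see \citet{critchlow1985} for metrics on partial rankings.

For the causes, put $r_s(u)=\pr\{X_s(u)=x_s,\ X_s(x_{1:s-1})=x_s\}$ and $c_s(u,u')=\{\pi_s(u)-\pi_s(u')\}_++\delta_s(u,u')$.

\begin{lemma}\label{lem:cause}
Under Assumption \ref{a:ign}, the vectors $r_s$ attainable under Assumption \ref{a:mon} form the polytope $\cR_s$ given by $r_s(x_{1:s-1})=\pi_s$ and, for all $u,u'$,
\[
\{\pi_s(u)+\pi_s-1\}_+\le r_s(u)\le\min\{\pi_s(u),\pi_s\},\qquad r_s(u)-r_s(u')\le c_s(u,u').
\]
\end{lemma}

Given $r=(r_2,\ldots,r_p)$ and $H=(H_z)_z$, let $q_s(x_s\mid u)=r_s(u)/\pi_s=1-q_s(1-x_s\mid u)$, and define
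\[
\mu_z=\frac1\alpha\int_0^1Q_z\,dH_z,\qquad
w_{k,b}(d)=\prod_{s=k+1}^p q_s(z_s\mid z_{1:s-1})\quad\text{at } z=(a_k,b,d).
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:ign}--\ref{a:rank},
\begin{equation}\label{eq:main}
M_k(b,b')=\sum_d w_{k,b'}(d)\,\mu_{(a_k,b,d)},\qquad \mathrm{PostICE}_z=\mu_z-\mu_x .
\end{equation}
Let $\theta(r,H)$ be the vector of effects given by \eqref{eq:main}. The identified set of $\theta$ is exactly
\[
\Theta=\{\theta(r,H):\ r\in\cR_2\times\cdots\times\cR_p,\ H\in\cK\}.
\]
This set is nonempty, compact and connected.
\end{theorem}

Theorem \ref{thm:main} gives sharp bounds on every contrast, including $\TCE_k-\TCE_l$, whose sign decides which of two causes ranks higher. A linear contrast is affine in $H$ and in each $r_s$ separately. Its endpoints are therefore found by linear optimization over $\cK$, with each $r_s$ at a vertex of $\cR_s$.

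The range of each single coordinate is explicit. Let $\ell_s(u)$ be the length of a shortest path from $x_{1:s-1}$ to $u$ when the step from $u'$ to $u''$ has length $c_s(u',u'')$. Let $e_z$ be the smaller of $\alpha(1-\alpha)$ and the length of a shortest path from $x$ to $z$ with step lengths $\varepsilon$.

\begin{lemma}\label{lem:range}
Suppose Assumptions \ref{a:ign}--\ref{a:rank} hold.
\begin{itemize}
\item[(i)] The sharp bounds on $r_s(u)$ are
\[
r_s^-(u)=\max\{0,\ \pi_s(u)+\pi_s-1,\ \pi_s-\ell_s(u)\},\qquad r_s^+(u)=\min\{\pi_s(u),\pi_s\}.
\]
Both vectors $r_s^-$ and $r_s^+$ belong to $\cR_s$.
\item[(ii)] The function $H_z$ ranges over $\{H\in\cH_\alpha:\|H-H^0\|\le e_z\}$. The sharp bounds $\mu_z^-$ and $\mu_z^+$ on $\mu_z$ are the extrema of $\alpha^{-1}\int Q_z\,dH$ over this ball.
\item[(iii)] If $\E=(y_0,\infty)$, then $\alpha\mu_z^+=\int_{1-\alpha}^1Q_z(v)\,dv$ and
\begin{equation}\label{eq:dual}
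\alpha\mu_z^-=\sup_{\gamma\in\mathbb R,\ \lambda\ge0}\Big[\gamma\alpha+\lambda\Big(\alpha-\frac{\alpha^2}2-e_z\Big)-\int_0^1\{\gamma+\lambda v-Q_z(v)\}_+\,dv\Big].
\end{equation}
If $Q_z$ is convex, this is the integral of $Q_z$ over $(1-\alpha-e_z/\alpha,\ 1-e_z/\alpha)$. If $Q_z$ is concave, it is the integral over $(0,\eta)\cup(1-\alpha+\eta,1)$, where $\eta=e_z/(1-\alpha)$.
\end{itemize}
\end{lemma}

Lower-tail events are handled by changing the sign of $Y$. Inequality \eqref{eq:tau} also bounds the error caused by wrongly assuming perfect rank. If $F_z$ is supported on an interval and has density at least $g$ there, integration by parts gives
\[
\Big|\mu_z-\frac1\alpha\int Q_z\,dH^0\Big|=\frac1\alpha\Big|\int (H_z-H^0)\,dQ_z\Big|\le\frac{1-\tau(Y_x,Y_z)}{4\alpha g}.
\]
Uniform margins show that the constant is best possible. On the other hand, $\cH_\alpha$ has diameter $\alpha(1-\alpha)$, so a lower bound on tau carries no information unless it exceeds $(1-2\alpha)^2$. For an event with $\alpha=0.025$, even $\tau\ge0.9$ is uninformative.

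We next determine when the uncertainty disappears. Fix $k$, and let $w^+$ be $w_{k,1-x_k}$ evaluated at $r^+$. Call a binary string \emph{reachable} if it is an initial segment of some $(a_k,1-x_k,d)$ with $w^+(d)>0$.

\begin{corollary}\label{cor:id}
Under Assumptions \ref{a:ign}--\ref{a:rank}, the posterior joint law of $D_k(a_k,1-x_k)$ and $Y_{X_k=1-x_k}$ is identified if and only if both of the following hold:
\begin{itemize}
\item[(a)] for each $s>k$, every reachable $u\in\{0,1\}^{s-1}$ is joined to $x_{1:s-1}$ by a path along which $\delta_s$ vanishes and $\pi_s(\cdot)$ is monotone;
\item[(b)] $e_z=0$ for every reachable $z\in\{0,1\}^p$.
\end{itemize}
Condition (a) is equivalent to identification of $w_{k,1-x_k}$. Condition (b) is necessary even for identification of the single number $\TCE_k$.
\end{corollary}

Monotone causes satisfy (a). Indeed, suppose $x_k=1$ and $u\le x_{1:s-1}$ componentwise. If $x_s=0$ then $r_s^+(u)=\pi_s$, so by induction every reachable string lies below the observed one, and a one-step path suffices. The case $x_k=0$ is symmetric. If also $\varepsilon\equiv0$, then $\mu_z=E[Q_z\{F_x(Y)\}\mid x,\E]$, the set $\Theta$ is a point, and \eqref{eq:main} becomes Theorem 1 of \citet{luo2024}. Condition (a) also allows preventive causes; for instance, it holds for every observed law when $\delta_s\equiv0$ for all $s$. See \citet{maiti2025} for identification of other queries under monotonicity.

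To bound a single effect, note that $w_{k,x_k}$ is the point mass at $d_k$. Each effect of $X_k$ therefore equals $\sum_d w_{k,1-x_k}(d)\{\mu_{i(d)}-\mu_{j(d)}\}$, with $i(d);\,j(d)$ as follows.
\[
\begin{array}{c|ccc}
 & \TCE_k & \NDE_k & \NIE_k\\ \hline
x_k=1 & x;\ (a_k,0,d) & (a_k,1,d);\ (a_k,0,d) & x;\ (a_k,1,d)\\
x_k=0 & (a_k,1,d);\ x & (a_k,1,d_k);\ x & (a_k,1,d);\ (a_k,1,d_k)
\end{array}
\]
Start from $T_p^-(a_k,1-x_k,d)=\{\mu^-_{i(d)}-\mu^+_{j(d)}\}\,\I\{i(d)\ne j(d)\}$. For $s=p,\ldots,k+1$, set
\begin{equation}\label{eq:rec}
T^-_{s-1}(u)=\min_{q\in\{r_s^-(u)/\pi_s,\ r_s^+(u)/\pi_s\}}\big\{q\,T_s^-(u,x_s)+(1-q)\,T_s^-(u,1-x_s)\big\}.
\end{equation}
Define $T^+$ by exchanging $\mu^-$ and $\mu^+$ and taking maxima.

\begin{theorem}\label{thm:rec}
Under Assumptions \ref{a:ign}--\ref{a:rank}, the chosen effect lies in $[T_k^-(a_k,1-x_k),\,T_k^+(a_k,1-x_k)]$. Suppose that condition (a) holds, or that each $\delta_s$ is constant off the diagonal. Then this interval is sharp in each of the following cases:
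\begin{itemize}
\item[(i)] $\varepsilon(z,z')\ge e_z+e_{z'}$ for all $z\neq z'$;
\item[(ii)] $\E=(y_0,\infty)$, $\varepsilon$ is constant off the diagonal, and the $F_z$ belong to one location--scale family;
\item[(iii)] $\E=(y_0,\infty)$, $\varepsilon$ is arbitrary, the $Q_z$ are all convex or all concave, and the effect is $\TCE_k$.
\end{itemize}
\end{theorem}

Case (i) allows any event and any margins. It covers perfect rank, unrestricted ranks, and any set of restrictions that involve only pairs containing $x$. Outside the listed cases the recursion may be conservative, while Theorem \ref{thm:main} remains exact.

\subsection{Bounds on posterior causal effects under causal networks}

Suppose a directed acyclic graph is known, so that each potential variable depends only on the configuration of its parents. Assumptions \ref{a:mon} and \ref{a:rank} are then imposed on pairs of parent configurations. A convenient specification attaches one number $\tau_j$ to each parent $X_j$ of $Y$. It requires only that switching this parent, with the others fixed, leaves Kendall's tau at least $\tau_j$.

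\begin{corollary}\label{cor:dag}
For a known graph, Lemmas \ref{lem:rank}--\ref{lem:range} and Theorem \ref{thm:main} hold with $r_s$ and $H$ indexed by parent configurations. Under the specification above,
\[
e_z=\min\Big\{\alpha(1-\alpha),\ \sum_{j:\,X_j\in \mathrm{Pa}_Y,\ z_j\ne x_j}\frac{1-\tau_j}{4}\Big\}.
\]
If, in addition, the causes are monotone, $x_k=1$, $\E=(y_0,\infty)$ and all $Q_z$ are convex, the sharp interval for $\TCE_k$ is $[\Psi(0),\Psi(1)]$, where
\[
\Psi(t)=E(Y\mid x,\E)-\frac1\alpha\sum_d w^+(d)\int_{1-\alpha}^1Q_{(a_k,0,d)}\Big(v-\frac{t\,e_{(a_k,0,d)}}{\alpha}\Big)\,dv .
\]
\end{corollary}

Convex quantile functions include those of the uniform, exponential and Pareto distributions. The value $\Psi(0)$ is the formula of \citet{luo2024}, which thus remains a sharp lower bound whatever the $\tau_j$. \citet{kaji2023} observed the corresponding one-sided property for a single cause.

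\section{Estimation}

Given $n$ independent observations, replace $\pi_s(u)$, $Q_z$, $\alpha$ and $H^0$ by their empirical versions. This defines polytopes $\hat\cR_s$, which are nonempty even if the sample frequencies violate monotonicity. Choose an integer $N\ge n^{1/2}$. Let $\hat\cK$ consist of the families in $\cH_{\hat\alpha}$ that are linear between consecutive points $j/N$, have $H_x=\hat H^0$ at these points, and satisfy
\[
\|H_z-H_{z'}\|_N:=\frac1N\sum_{j=1}^N|H_z(j/N)-H_{z'}(j/N)|\le\varepsilon(z,z')\qquad\text{for all }z,z'.
\]
This is a polytope, so optimizing a linear contrast over it is a finite linear program. Let $\hat\Theta$ be the image of $\prod_s\hat\cR_s\times\hat\cK$ under the empirical version of \eqref{eq:main}.

\begin{assumption}\label{a:bdd}
$|Y|\le B$ for some constant $B$, and $\E$ is a finite union of intervals.
\end{assumption}

\begin{theorem}\label{thm:est}
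Under Assumptions \ref{a:ign}--\ref{a:bdd}, the Hausdorff distance between $\hat\Theta$ and $\Theta$ is $O_p(n^{-1/2})$.
\end{theorem}

The sharp endpoints of every linear contrast are thus estimated at the parametric rate. In the point-identified case this gives the rate obtained by \citet{luo2024} for the posterior effects, without their condition of a continuous density bounded away from zero.

\section{Example: risk factors for hypertension}

Let $X_1$ indicate inactivity and $X_2$ heart disease, with $\pr(X_2=1\mid X_1=1)=0.8$ and $\pr(X_2=1\mid X_1=0)=0.4$. Given $X=z$, let blood pressure be uniform on $(m_z,m_z+40)$, where $(m_{00},m_{10},m_{01},m_{11})=(108,110,118,120)$. The evidence is $x=(1,1)$ and $Y>140$, so $\alpha=1/2$.

Suppose inactivity prevents heart disease in at most $8\%$ of people. Suppose also that switching $X_1$ alone leaves Kendall's tau at least $0.95$, and switching $X_2$ alone leaves it at least $0.6$. Then $q=q_2(1\mid0)$ ranges over $[0.4,0.5]$, and $\mu_z=m_z+30-\beta_z$ with $\beta_z=80\|H_z-H^0\|$. The attainable vectors $\beta$ are exactly those with
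\[
\beta_{11}=0,\qquad 0\le\beta_z\le20,\qquad |\beta_{1b}-\beta_{0b}|\le1,\qquad |\beta_{b1}-\beta_{b0}|\le8\qquad(b=0,1).
\]
Necessity is the triangle inequality, and sufficiency follows from \eqref{eq:geo} below. By Theorem \ref{thm:main},
\begin{gather*}
\NDE_1=2+q\beta_{01}+(1-q)(\beta_{00}-\beta_{10}),\qquad \NIE_1=(1-q)(10+\beta_{10}),\\
\TCE_2=10+\beta_{10}.
\end{gather*}

\begin{table}[ht]
\centering
\caption{Identified values and sharp intervals given $X=(1,1)$ and $Y>140$.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Monotone, perfect rank & Stated bounds & Ignorability only\\
\midrule
$\NDE_1$ & 2 & $[1.4,\ 3]$ & $[-13,\ 22]$\\
$\NIE_1$ & 5 & $[5,\ 10.8]$ & $[5,\ 22.5]$\\
$\TCE_1$ & 7 & $[7,\ 13.8]$ & $[7,\ 29.5]$\\
$\TCE_2$ & 10 & $[10,\ 18]$ & $[10,\ 30]$\\
$\TCE_2-\TCE_1$ & 3 & $[1,\ 7.5]$ & $[-19.5,\ 23]$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} reports the results. Ignorability alone determines neither the sign of the direct effect nor the order of the causes. Under the stated bounds the two total-effect intervals still overlap, but heart disease has the larger posterior effect in every compatible model. This conclusion uses the restriction between $Y_{00}$ and $Y_{10}$, neither of which is the observed outcome. It therefore needs Lemma \ref{lem:rank} for all pairs at once.

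\section{Discussion}

We have determined exactly what can be learned about posterior effects on a continuous outcome when monotonicity and rank preservation hold only to a stated degree. The arrays $\delta_s$ and $\varepsilon$ are sensitivity parameters. Since $\Theta$ is never empty, the data cannot refute them.

Three limitations remain. First, the evidence must record all causes. Averaging over unrecorded causes gives valid bounds, but we do not claim that they are sharp. Second, Theorem \ref{thm:est} gives a rate and no limit distribution, so confidence sets need further work. Third, the program in Theorem \ref{thm:main} can be expensive for large $p$ when Theorem \ref{thm:rec} does not apply.

\section*{Supplementary material}

\subsection*{S1. Proof of Lemma \ref{lem:rank}}

Since $F_z$ is continuous, $U_z=F_z(Y_z)$ is uniform, $Y_z=Q_z(U_z)$ almost surely, and $Q_z$ is strictly increasing. Hence $\tau(Y_z,Y_{z'})=\tau(U_z,U_{z'})$. Let $A=\{Y_x\in\E\}$ and
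\[
G_z(v)=v-H_z(v)=\pr(U_z\le v,\ A^c).
\]
Both $H_z$ and $G_z$ are nondecreasing, so $H_z\in\cH_\alpha$. Also $H_x=H^0$. Inverses below are left-continuous. By continuity $H_z\{H_z^{-1}(t)\}=t$, and so
\begin{equation}\label{eq:key}
G_z\{H_z^{-1}(t)\}=H_z^{-1}(t)-t\qquad(0<t<\alpha).
\end{equation}

\emph{The inequality.} Mark an independent copy by tildes, and let $\Delta$ be the event that the two units are ordered differently under $z$ and $z'$. Ties have probability zero, so $1-\tau=2\pr(\Delta)$. By symmetry, $\pr(\Delta)\ge2\pr(\Delta\cap A\cap\tilde A^c)$. Therefore
\begin{align}
\frac{1-\tau}4&\ge E\big[\I(A)\,\I(\tilde A^c)\,|\I(\tilde U_z\le U_z)-\I(\tilde U_{z'}\le U_{z'})|\big]\label{eq:i1}\\
&\ge E\big[\I(A)\,|G_z(U_z)-G_{z'}(U_{z'})|\big]\label{eq:i2}\\
&\ge\int_0^\alpha\big|G_z\{H_z^{-1}(t)\}-G_{z'}\{H_{z'}^{-1}(t)\}\big|\,dt\label{eq:i3}\\
&=\int_0^\alpha|H_z^{-1}(t)-H_{z'}^{-1}(t)|\,dt=\|H_z-H_{z'}\|.\notag
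\end{align}
Step \eqref{eq:i2} is Jensen's inequality conditional on the first unit. For \eqref{eq:i3}, note that given $A$ the variable $G_z(U_z)$ has quantile function $t\mapsto G_z\{H_z^{-1}(\alpha t)\}$, and that the $L^1$ distance between two random variables is at least that between their quantile functions. The last line uses \eqref{eq:key} and the fact that both integrals equal the area between the graphs of $H_z$ and $H_{z'}$.

\emph{Simultaneous equality.} Let $(H_z)_z$ be any family in $\cH_\alpha$ with $H_x=H^0$, and put $G_z(v)=v-H_z(v)$. Take one uniform variable $R$, let $A=\{R\le\alpha\}$, and define
\[
U_z=\begin{cases}H_z^{-1}(R)&\text{on }A,\\ G_z^{-1}(R-\alpha)&\text{on }A^c,\end{cases}\qquad Y_z=Q_z(U_z).
\]
Then $\pr(U_z\le v,A)=H_z(v)$ and $\pr(U_z\le v,A^c)=G_z(v)$. So $U_z$ is uniform and $Y_z\sim F_z$. Moreover,
\[
\pr(A,\ Y_x\in\E)=\int\I\{Q_x(v)\in\E\}\,dH^0(v)=\alpha.
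\]
Both events have probability $\alpha$, so they coincide almost surely, and \eqref{eq:H} holds.

Fix any $z,z'$. All ranks are increasing in $R$ on $A$, and also on $A^c$. Two units in the same group are thus never discordant, which gives equality in \eqref{eq:i1}. On $\tilde A^c$ we have $\tilde U_z\le U_z$ if and only if $\tilde R-\alpha\le G_z(U_z)$. Given the first unit, the two events in \eqref{eq:i1} are therefore nested, which gives equality in \eqref{eq:i2}. Equality in \eqref{eq:i3} holds by the definition of $U_z$ on $A$. \hfill$\square$

\subsection*{S2. Proofs of Lemma \ref{lem:cause} and Theorem \ref{thm:main}}

\emph{Lemma \ref{lem:cause}.} Drop the subscript $s$ and let $C_u=\{X_s(u)=x_s\}$. Since
\[
\pr(C_u\setminus C_{u'})-\pr(C_{u'}\setminus C_u)=\pi(u)-\pi(u'),
\]
Assumption \ref{a:mon} for this pair is equivalent to $\pr(C_u\setminus C_{u'})\le c(u,u')$. Necessity follows from $r(u)-r(u')\le\pr(C_u\setminus C_{u'})$ and the Fr\'echet inequalities.

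Conversely, take $r\in\cR_s$ and put $\bar r(u)=\pi(u)-r(u)$, which lies in $[0,1-\pi]$. With $R$ uniform, define
\[
C_u=\{R\le r(u)\}\cup\{\pi<R\le\pi+\bar r(u)\}.
\]
Then $\pr(C_u)=\pi(u)$ and $C_{x_{1:s-1}}=\{R\le\pi\}$, so $r$ is realized. If $\pi(u)\le\pi(u')$, the minimum in Assumption \ref{a:mon} equals
\[
\{r(u)-r(u')\}_++\{\bar r(u)-\bar r(u')\}_+.
\]
The two differences have nonpositive sum, so at most one is positive. The first is at most $\delta(u,u')$ by the constraint for $(u,u')$. The second is at most $\delta(u,u')$ by the constraint for $(u',u)$. \hfill$\square$

\medskip\noindent\emph{Theorem \ref{thm:main}.} The evidence is the intersection of the events $\{X_s(x_{1:s-1})=x_s\}$, $s=1,\ldots,p$, and $\{Y_x\in\E\}$. Each involves one family. As in \citet{zhou2026}, the families therefore remain independent given the evidence, and each is conditioned only on its own event. Hence
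\[
\pr\{X_s(u)=b\mid x,\E\}=q_s(b\mid u),\qquad \pr(Y_z\le y\mid x,\E)=H_z\{F_z(y)\}/\alpha .
\]
With $z=(a_k,b',d)$, the event $D_k(a_k,b')=d$ is $\bigcap_{s>k}\{X_s(z_{1:s-1})=z_s\}$. It has posterior probability $w_{k,b'}(d)$ and is independent of the potential outcomes given the evidence. This proves \eqref{eq:main}, and Lemmas \ref{lem:rank} and \ref{lem:cause} give $\theta\in\Theta$.

Conversely, given $(r,H)$, take the laws constructed in those lemmas independently of one another and of $X_1$, which has its observed law. Assumptions \ref{a:ign}--\ref{a:rank} hold. Every potential variable has the correct margin, so the observed law is reproduced, and the vector of effects is $\theta(r,H)$.

The domain is convex and contains the point with $r=r^+$ and $H_z\equiv H^0$. It is compact for uniform convergence by the Arzel\`a--Ascoli theorem. The map $H\mapsto\int Q\,dH$ is continuous on $\cH_\alpha$ when $Q$ is a step function. It is then continuous for every integrable $Q$, because $0\le H'\le1$. So $\Theta$ is nonempty, compact and connected. \hfill$\square$

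\subsection*{S3. Proof of Lemma \ref{lem:range}}

(i) Summing the difference constraints along a path gives $r(u)\ge\pi-\ell(u)$, so $r^-\le r\le r^+$. The vector $r^+$ is a nondecreasing 1-Lipschitz function of $\pi(\cdot)$, so it belongs to $\cR_s$; in particular $r^-\le r^+$. Each of the three functions defining $r^-$ satisfies the difference constraints, the last by the triangle inequality. So does their maximum, which equals $\pi$ at $x_{1:s-1}$. Thus $r^-\in\cR_s$, and convexity gives the intermediate values.

(ii) Every member of $\cH_\alpha$ lies between $(v-1+\alpha)_+$ and $\min(v,\alpha)$, and these two members are at distance $\alpha(1-\alpha)$. With the triangle inequality, this gives $\|H_z-H^0\|\le e_z$. For the converse we may assume $e_z>0$. Given $H$ in the ball, put
\[
H_{z'}=H^0+\min(e_{z'}/e_z,\,1)\,(H-H^0)\qquad\text{for all }z'.
\]
Then $H_x=H^0$, $H_z=H$, and $\|H_{z'}-H_{z''}\|\le|e_{z'}-e_{z''}|\le\varepsilon(z',z'')$.

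(iii) Here $H^0(v)=(v-1+\alpha)_+$ is the smallest member of $\cH_\alpha$. It represents the stochastically largest rank distribution, which gives $\mu_z^+$. Writing $h=H'$, we also have
\[
\|H-H^0\|=\int_0^1(H-H^0)\,dv=\alpha-\frac{\alpha^2}2-\int_0^1vh(v)\,dv .
\]
With $m=\alpha-\alpha^2/2-e_z$, it follows that
\[
\alpha\mu_z^-=\min_{0\le h\le1}\ \sup_{\gamma\in\mathbb R,\,\lambda\ge0}\Big[\gamma\alpha+\lambda m+\int_0^1\{Q_z(v)-\gamma-\lambda v\}h(v)\,dv\Big].
\]
By the minimax theorem of \citet{sion1958}, minimum and supremum may be exchanged for a function that is affine and continuous in each argument on a product of convex sets, one of them compact. The set of $h$ is weak-$*$ compact in $L^\infty$ and $Q_z$ is integrable, so the theorem applies. Pointwise minimization in $h$ gives \eqref{eq:dual}.

Let $J$ be the set in the stated closed form. It has length $\alpha$ and $\int_Jv\,dv=m$, so its indicator is feasible. If $e_z=0$ it is the only feasible $h$. If $e_z=\alpha(1-\alpha)$ then $J=(0,\alpha)$, which minimizes over all of $\cH_\alpha$. Otherwise, let $\gamma+\lambda v$ be the line that meets $Q_z$ at the two boundary points of $J$ inside $(0,1)$. Then $\lambda\ge0$, and convexity or concavity places the line weakly above $Q_z$ on $J$ and weakly below it elsewhere. The bracket in \eqref{eq:dual} then equals $\int_JQ_z$, which proves optimality. \hfill$\square$

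\medskip
In either closed form, write $H^{[e]}$ for the minimizer at radius $e\in[0,\alpha(1-\alpha)]$. It does not depend on $Q_z$, it increases pointwise with $e$, and $\int(H^{[e]}-H^0)=e$. Consequently
\begin{equation}\label{eq:geo}
\|H^{[e]}-H^{[e']}\|=|e-e'| .
\end{equation}

\subsection*{S4. Proofs of Corollary \ref{cor:id}, Theorem \ref{thm:rec} and Corollary \ref{cor:dag}}

\emph{Corollary \ref{cor:id}.} Positivity gives $\{\pi_s(u)+\pi_s-1\}_+<r_s^+(u)$. So $r_s^-(u)=r_s^+(u)$ exactly when $\ell_s(u)=\{\pi_s-\pi_s(u)\}_+$. For real numbers $t_i$ we have $\sum(t_i)_+\ge(\sum t_i)_+$, with equality exactly when no two have opposite signs. Hence (a) says that $r_s^-=r_s^+$ at every reachable string.

In that case, induction on $s$ shows that $w_{k,1-x_k}=w^+$ for every $r$ with $r^-\le r\le r^+$. Conversely, suppose $w_{k,1-x_k}$ is identified, so that it equals $w^+$. At a reachable $u$, the ratio $r_s(u)/\pi_s$ is then a conditional probability under $w^+$ and has only one attainable value. This gives (a).

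The joint law in question assigns probability $w_{k,1-x_k}(d)\,H_z\{F_z(y)\}/\alpha$ to $\{d\}\times(-\infty,y]$, where $z=(a_k,1-x_k,d)$. It determines, and is determined by, $w_{k,1-x_k}$ and the functions $H_z$ on its support. Since $\cH_\alpha$ is convex and not a singleton, Lemma \ref{lem:range}(ii) shows that $H_z$ is identified exactly when $e_z=0$. This proves the equivalence.

Finally, let $H^*$ be the largest or the smallest member of $\cH_\alpha$, chosen to differ from $H^0$. The family
\[
H_z=H^0+\frac{e_z}{\alpha(1-\alpha)}(H^*-H^0)
\]
belongs to $\cK$. Compared with $H_z\equiv H^0$, it moves all $\mu_z$ in one direction. The move is strict when $e_z>0$, since $Q_z$ is strictly increasing. If (b) fails, this changes $\TCE_k$ at $r=r^+$. \hfill$\square$

\medskip\noindent\emph{Theorem \ref{thm:rec}.} After deleting terms with $i(d)=j(d)$, no $\mu_z$ occurs with both signs. For fixed $r$, the minimum over the box $\prod_z[\mu_z^-,\mu_z^+]$ is therefore given by the substitution in $T_p^-$. In the box $r^-\le r\le r^+$, each node $u$ of the tree of histories has its own free transition probability. The objective is affine in it, and the continuation values have nonnegative weights. Backward induction shows that \eqref{eq:rec} gives the minimum over the two boxes, and the same holds for the maximum. This proves validity.

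For sharpness, $\Theta$ is connected, so it suffices to attain both endpoints. Under (a), the weights are constant on the box for $r$. If $\delta_s$ is constant off the diagonal, the one-step path gives $r_s^-\ge r_s^+-\delta_s$. Every point of the box then satisfies
\[
r_s(u)-r_s(u')\le r_s^+(u)-r_s^+(u')+\delta_s\le c_s(u,u')\qquad(u\neq u'),
\]
so the box equals $\cR_s$.

It remains to attain the required corners for $\mu$. In case (i), the triangle inequality shows that $\cK$ is the product of the balls in Lemma \ref{lem:range}(ii). In case (ii), all $z\ne x$ have the same radius, a common minimizer $H^*$, and the common maximizer $H^0$. Any assignment of $H^*$ or $H^0$ to these $z$ belongs to $\cK$. In case (iii), $\mu_x$ is known and all other $\mu_z$ in $\TCE_k$ have the same sign. The family $H_z\equiv H^0$ attains all $\mu_z^+$. The family $H_z=H^{[e_z]}$ attains all $\mu_z^-$, and it belongs to $\cK$ by \eqref{eq:geo}. \hfill$\square$

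\medskip\noindent\emph{Corollary \ref{cor:dag}.} The constructions in Sections S1--S3 work for any finite index sets, so they apply to parent configurations. A path from $x$ to $z$ either switches each differing parent at least once in a single-parent step, or uses an unrestricted step of length $1/2>\alpha(1-\alpha)$. This gives $e_z$. For monotone causes, the induction following Corollary \ref{cor:id} applies to parent configurations and gives $w_{k,0}=w^+$. The two families used in case (iii) above attain $\Psi(0)$ and $\Psi(1)$, and Lemma \ref{lem:range}(iii) shows that these are the extrema. \hfill$\square$

\subsection*{S5. Proof of Theorem \ref{thm:est}}

With probability tending to one, all cells are occupied and $0<\hat\alpha<1$. Call a quantity \emph{small} if it is $O_p(n^{-1/2})$ uniformly over the feasible points considered. The errors $\hat\pi_s(u)-\pi_s(u)$ and $\|\hat F_z-F_z\|_\infty$ are small. So is $\|\hat Q_z-Q_z\|=\int_{-B}^B|\hat F_z-F_z|$. The preimage of an interval under a quantile function is an interval whose endpoints are values or left limits of the distribution function. Hence $\|\hat H^0-H^0\|_\infty$ and $\hat\alpha-\alpha$ are small.

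\emph{The causes.} \citet{hoffman1952} showed that, for a fixed matrix $L$, the distance from $r$ to a nonempty polyhedron $\{r':Lr'\le b\}$ is at most a constant depending only on $L$ times the norm of $(Lr-b)_+$. The polytopes $\cR_s$ and $\hat\cR_s$ are nonempty and have the same matrix, and their right-hand sides are Lipschitz in $\pi_s(\cdot)$. Their Hausdorff distance is therefore small.

\emph{The outcome.} Define $\Lambda:\cH_\alpha\to\cH_{\hat\alpha}$ by
\[
\Lambda H(v)=\frac{\hat\alpha}{\alpha}H(v)\quad\text{if }\hat\alpha\le\alpha,\qquad
\Lambda H(v)=v-\frac{1-\hat\alpha}{1-\alpha}\{v-H(v)\}\quad\text{otherwise}.
\]
Then $\|\Lambda H-H\|_\infty\le|\hat\alpha-\alpha|$. Linear interpolation $I_N$ on the grid preserves $\cH_{\hat\alpha}$ and moves its members by at most $1/N$. The quantities $\|f\|$ and $\|f\|_N$ differ by at most $1/N$ for 1-Lipschitz $f$.

Take $(H_z)_z\in\cK$. Put $K^0=I_N\hat H^0$, and let $K_z=K^0$ if $e_z=0$ and $K_z=I_N\Lambda H_z$ otherwise. Since $H_z=H^0$ when $e_z=0$, every $\|K_z-H_z\|_\infty$ is small. So there is a small $\eta\geq 0$ with
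\[
\|K_z-K_{z'}\|_N\le\varepsilon(z,z')+\eta\qquad\text{for all }z,z'.
\]
If $\varepsilon(z,z')=0$, then $H_z=H_{z'}$ and $e_z=e_{z'}$, so $K_z=K_{z'}$. Let $\varepsilon_*$ be the least positive entry of $\varepsilon$, or $1$ if there is none, and put $t=\eta/(\varepsilon_*+\eta)$. Then $(1-t)(\varepsilon'+\eta)\le\varepsilon'$ for all $\varepsilon'\ge\varepsilon_*$. The family $(1-t)K_z+tK^0$ thus belongs to $\hat\cK$, at a small uniform distance from $(H_z)_z$.

The same argument approximates each member of $\hat\cK$ by a member of $\cK$. One exchanges $\alpha$ with $\hat\alpha$ and the two norms, uses $H^0$ in place of $K^0$, and omits the interpolation.

\emph{The effects.} For $H\in\cH_\alpha$ and $K\in\cH_{\hat\alpha}$, integration by parts gives
\[
\Big|\int\hat Q_z\,dK-\int Q_z\,dH\Big|\le\|\hat Q_z-Q_z\|+3B\|K-H\|_\infty .
\]
Matched feasible points therefore have values of $q_s$ and $\mu_z$ that differ by small amounts. The effects are fixed polynomials in these bounded quantities, which proves the theorem. \hfill$\square$

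\subsection*{S6. The form of Assumption \ref{a:ign}}

Let $p=3$, let $X_1$ be a fair coin, and let $Y_z=z_2+\xi$ with $\xi$ uniform and independent of everything else. The response function $f_2=X_2(\cdot)$ is one of $0$, $u_1$, $1$, and $f_3=X_3(\cdot)$ is one of $0$, $u_1u_2$, $1$. Given $X_1=0$, the nine pairs $(f_2,f_3)$ are equally likely. Given $X_1=1$, add $\eta$ to the probabilities of $(u_1,u_1u_2)$ and $(1,0)$, and subtract $\eta$ from those of $(u_1,0)$ and $(1,u_1u_2)$, where $|\eta|\le1/9$.

The laws of $\{X_1,\I(f_2\ne0),f_3\}$ and $\{X_1,f_2,\I(f_3=1)\}$, and the law of $(f_2,f_3)$ given $X_1=0$, do not depend on $\eta$. It follows that the observed law does not depend on $\eta$. It also follows that each potential variable is independent of its observed predecessors, and that $X_1$, $X_2(z_1)$, $X_3(z_1,z_2)$ and $Y_z$ are mutually independent for each fixed $z$. Monotonicity and perfect rank hold. Yet given $X=(1,1,1)$,
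\[
\TCE_1=\pr(f_2=u_1\mid x,\E)=\frac12+\frac{9\eta}4 .
\]

\end{document}
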